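# Direct goodness-of-fit tests when the characteristic function of the errors has zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with goodness-of-fit testing for a density observed with additive errors. Loubes and Marteau (2013) showed that minimax optimality transfers from the direct problem to the deconvolution problem when the characteristic function of the errors does not vanish. They left open the case of uniform errors. We allow a polynomially decaying characteristic function with zeros of bounded order, under a tail condition on either the errors or the null density. The smoothness classes are Sobolev of order greater than 1/2, or supersmooth with exponent less than 1. In this setting the transfer holds for every compactly supported null. For an everywhere positive null with monotone tails, we give an explicit necessary and sufficient condition. For uniform errors, the transfer holds for every compactly supported null and fails for every everywhere positive one.

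**Keywords:** goodness-of-fit testing; deconvolution; uniform errors; modulus of continuity

**AMS Subject Classifications:** 62G10; 62G20

## 1. Introduction

Suppose that we observe

$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,$$

where all the $X_i$ and $\epsilon_i$ are independent, the $X_i$ have an unknown density $f$ and the errors have a known density $g$. The hypothesis to be tested is $f=f_0$. In the *inverse problem*, alternatives are separated from the null by the $L^2$ distance $\|f-f_0\|$. In the *direct problem* they are separated by $\|g*(f-f_0)\|$, and no deconvolution is needed.

Butucea (2007) found the minimax rates of the inverse problem. Holzmann, Bissantz, and Munk (2007) compared the efficiency of a direct and an inverse test in an example. In the white noise model, Laurent, Loubes, and Marteau (2011) showed, in several standard cases, that every test minimax for the direct problem is minimax for the inverse one. We call this the *transfer property*. Theorem 3.1 of Loubes and Marteau (2013) asserts it for the model above, when the characteristic function $\Phi_g$ has no zeros. The comparison was pursued through interpolation inequalities by Marteau and Mathé (2014), through maxisets by Autin et al. (2018), and for adaptive tests on the circle, with non-zero Fourier coefficients, by Schluttenhofer and Johannes (2020).

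Loubes and Marteau single out uniform errors as an open case, because their key lemma does not apply and no lower bound was available. Zeros of $\Phi_g$ have mainly been studied in estimation. There they can slow down the rates (Hall and Meister 2007), to an extent that depends on their multiplicity and on the tails of $f$ (Belomestny and Goldenshluger 2021; Goldenshluger and Kim 2021).

We study the transfer property when $\Phi_g$ decays like $|t|^{-\beta}$ and may have zeros of bounded order. The answer depends on the null density. Under Assumptions B1 and B2 below, and for a Sobolev class of order $s>1/2$, we prove the following.

* If $f_0$ has compact support, the property holds. No support or tail restriction is placed on the alternatives.
* If $f_0$ is everywhere positive with monotone tails, the property holds if and only if
$$\liminf_{|t|\to\infty}|t|^\beta|\Phi_g(t)|>0\quad\text{and}\quad\int_{|x|>R}f_0^2=O(R^{-2ms/\beta}),$$
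where $m$ is the largest order of a zero of $\Phi_g$.

We prove the analogous results for supersmooth classes with exponent less than 1. Sufficiency rests on the non-negativity of $f$. Necessity follows from a self-improving inequality for the modulus of continuity, which avoids computing the inverse minimax rate.

Section 2 defines the two problems. Section 3 states and discusses the results, and Section 4 contains the remaining proofs.

## 2. Two testing problems

Let $\Phi_v(t)=\int e^{itx}v(x)\,dx$ and $v^{>R}=v\mathbf 1_{\{|x|>R\}}$. For a weight function $p\ge0$, put

$$\|v\|_p^2=\frac1{2\pi}\int|\Phi_v(t)|^2p(t)^2\,dt .$$

For a set $Z$ of frequencies, $\|v\|_Z$ corresponds to $p=\mathbf 1_Z$. The supremum norm is $\|v\|_\infty$. Throughout the paper,

$$h(t)=(1+|t|)^s,\ \ s>\tfrac12,\qquad\text{or}\qquad h(t)=\exp(\alpha|t|^r),\ \ \alpha>0,\ 0<r<1 .$$

The class $\mathcal F$ consists of the probability densities with $\|f\|_h\le L$. They are bounded and continuous, because $1/h\in L^2$. The null density is fixed and satisfies $\|f_0\|_h<L$.

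Fix a level $\xi\in(0,1)$. Let $d_{\rm IP}(f)=\|f-f_0\|$ and $d_{\rm DP}(f)=\|g*(f-f_0)\|$. For $\bullet\in\{{\rm IP},{\rm DP}\}$, the risk of a possibly randomised test $\Delta$ is

$$\mathcal R_n^\bullet(\Delta,\rho)=P_{f_0}(\Delta=1)+\sup\{P_f(\Delta=0):f\in\mathcal F,\ d_\bullet(f)>\rho\}.$$

The minimax radius $\rho_n^\bullet$ is the infimum of the $\rho>0$ for which some test has risk at most $\xi$. A sequence $(\Delta_n)$ is *minimax* if $\limsup_n\mathcal R_n^\bullet(\Delta_n,C\rho_n^\bullet)\le\xi$ for some constant $C$. The transfer property reads:

**(T)** *Every sequence of tests that is minimax for the direct problem is minimax for the inverse problem.*

Given $\beta>0$, set $b(t)=(1+|t|)^{-\beta}$ and $H=h/b$. For $0<\delta\le1$, define $T(\delta)\ge0$ by $H(T(\delta))=1/\delta$, and put

$$\omega_0(\delta)=\frac1{h(T(\delta))}=\frac{\delta}{b(T(\delta))}.$$

Let $T_n$ solve $H(T_n)^2\sqrt{T_n}=n$, and put

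$$\delta_n=1/H(T_n)=T_n^{1/4}n^{-1/2},\qquad\psi_n=\omega_0(\delta_n).$$

These are the usual direct and inverse rates when $|\Phi_g|\asymp b$.

Table 1. Orders of the benchmark quantities.

| Class | $\delta_n$ | $\psi_n$ | $\omega_0(\delta)$ |
|---|---|---|---|
| Sobolev | $n^{-2(s+\beta)/(4s+4\beta+1)}$ | $n^{-2s/(4s+4\beta+1)}$ | $\delta^{s/(s+\beta)}$ |
| Supersmooth | $(\log n)^{1/(4r)}n^{-1/2}$ | $(\log n)^{(\beta+1/4)/r}n^{-1/2}$ | $\delta(1+\log(1/\delta))^{\beta/r}$ |

We compare $\omega_0$ with the modulus of continuity at the null, in the spirit of Donoho and Liu (1991):

$$\omega(\delta)=\sup\{d_{\rm IP}(f):f\in\mathcal F,\ d_{\rm DP}(f)\le\delta\}.$$

Since $\mathcal F$ is convex,

$$\omega(\Lambda\delta)\le\Lambda\,\omega(\delta)\qquad(\Lambda\ge1).\tag{1}$$

## 3. Comparison of the two problems in the presence of zeros

We replace the usual lower bound on $|\Phi_g|$ by a lower bound on its first few derivatives taken together.

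**Assumption B1.** *For some $\beta>0$ and some integer $M\ge0$, $\Phi_g$ is of class $C^{M+1}$, and there are $c,C>0$ such that, for all $t$,*

$$\max_{0\le j\le M+1}|\Phi_g^{(j)}(t)|\le Cb(t),\qquad\max_{0\le j\le M}|\Phi_g^{(j)}(t)|\ge cb(t).$$

**Assumption B2.** *At least one of the following holds.*

*(a) $f_0(x)\ge c(1+|x|)^{-2M-2}$ for some $c>0$ and all $x$.*

*(b) For some integer $k\ge\beta$ and some $A>0$, $g$ is $C^k$ on $\{|x|>A\}$ and $\int_{|x|>A}(g^{(k)})^2/g<\infty$, with the convention $0/0=0$.*

Loubes and Marteau (2013) rely on the lower bounds of Butucea (2007). For polynomial noise, her hypotheses (4), (P) and (23) imply B1 with $M=0$ and B2(a). Assumption B2(b) is automatic when $g$ has compact support. The explicit formulas show that B1 and B2(b) hold for uniform errors ($\beta=1$), for triangular, Epanechnikov and Laplace errors ($\beta=2$), and for gamma errors ($\beta$ is the shape parameter).

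The results involve two further conditions. The first is

$$\liminf_{|t|\to\infty}|t|^\beta|\Phi_g(t)|>0.\tag{C1}$$

Under B1, every real zero of $\Phi_g$ is isolated and has order at most $M$. Under (C1) there are finitely many zeros. Let $m$ be their largest order, with $m=0$ if there are none. The second condition is

$$\|f_0^{>R}\|=O\big(1/h(c_*R^{m/\beta})\big)\quad\text{as }R\to\infty,\text{ for some }c_*>0.\tag{C2}$$

It holds automatically when $m=0$.

### 3.1. Optimality of direct methods

**Theorem 3.1.** *Assume B1 and B2. Suppose that either (i) $f_0$ has compact support, or (ii) conditions (C1) and (C2) hold. Then (T) holds and $\rho_n^{\rm IP}\asymp\psi_n$.*

For our classes, the mildly ill-posed case of Loubes and Marteau's theorem corresponds to (ii) with $m=0$. The proof combines two results, which are established in Section 4.

**Lemma 3.2.** *Under the hypotheses of Theorem 3.1, $\omega(\delta)\le C\omega_0(\delta)$ for $0<\delta\le1$.*

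**Proposition 3.3.** *Under B1 and B2 alone, $\rho_n^{\rm DP}\asymp\delta_n$ and $\rho_n^{\rm IP}\ge c\psi_n$ for large $n$.*

*Proof of Theorem 3.1.* By the definition of $\omega$, every test satisfies $\mathcal R_n^{\rm IP}(\Delta,\omega(\rho))\le\mathcal R_n^{\rm DP}(\Delta,\rho)$. For any fixed $C_1>1$, Proposition 3.3, inequality (1) and Lemma 3.2 then give

$$\rho_n^{\rm IP}\le\omega(C_1\rho_n^{\rm DP})\le C\psi_n\le C'\rho_n^{\rm IP}$$

for large $n$. Both claims follow. ∎

The following version of the standard kernel statistic gives a concrete direct test. Let $K_\tau(x)=\sin(\tau x)/(\pi x)$ and $q_0=g*f_0$. For a function $0\le\varphi\le1$, put

$$U_n(\varphi,\tau)=\frac1{n(n-1)}\sum_{i\ne j}\langle W_i,W_j\rangle,\qquad W_i=\varphi(Y_i)K_\tau(\cdot-Y_i)-K_\tau*(\varphi q_0).$$

For any sufficiently large constant $a$, define

$$\Delta_n^0=\mathbf 1\{U_n(1,T_n)>2a^2\delta_n^2\}.\tag{2}$$

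This is a test of the type recommended by Loubes and Marteau. It is minimax for the direct problem, by Proposition 3.3 and Lemma 4.2 below.

### 3.2. Limitation of direct methods

**Theorem 3.4.** *Assume B1 and B2, and suppose that $f_0>0$ on $\mathbb R$. The following are equivalent:*

*(a) property (T) holds;*

*(b) the test $\Delta_n^0$ is minimax for the inverse problem;*

*(c) $\omega(\delta)=O(\omega_0(\delta))$ as $\delta\to0$.*

*These statements imply (C1). If, in addition, $f_0$ is monotone near $-\infty$ and near $+\infty$, they hold if and only if (C1) and (C2) both hold.*

Uniform errors violate (C1), so the two theorems give the following dichotomy.

**Corollary 3.5.** *Let the errors be uniform on an interval. If $f_0$ has compact support, then (T) holds, and in the Sobolev case $\rho_n^{\rm IP}\asymp n^{-2s/(4s+5)}$. If $f_0>0$ on $\mathbb R$, then $\Delta_n^0$ is minimax for the direct problem but not for the inverse problem, however light or heavy the tails of $f_0$ are.*

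The same dichotomy holds for triangular and Epanechnikov errors.

A single pair of zeros can already matter. The density $g(x)=|x|e^{-|x|}/2$ has $\Phi_g(t)=(1-t^2)/(1+t^2)^2$, so $\beta=2$ and $m=1$. For a Cauchy null, $\|f_0^{>R}\|\asymp R^{-3/2}$. Hence (T) holds on a Sobolev class of order $s>1/2$ exactly when $s\le3$.

In contrast, adding errors that satisfy B1 to a severely ill-posed Sobolev problem does not destroy the property.

**Proposition 3.6.** *Let $h$ be a Sobolev weight and $g=g_1*g_2$. Assume that $g_1$ satisfies B1 and that $|\Phi_{g_2}(t)|\ge c\exp(-C|t|^\varrho)$ for some $\varrho>0$. Suppose that the usual lower bound $\rho_n^{\rm IP}\ge c(\log n)^{-s/\varrho}$ holds when the error density is $g_2$. Then (T) holds for $g$.*

### 3.3. Conclusion

When $\Phi_g$ vanishes, the support and tails of the null determine whether every optimal direct test is optimal for the inverse problem. Under B1 and B2, our results settle this for compactly supported nulls and for positive nulls with monotone tails. We do not prove necessity for nulls supported on a half-line. We do not treat $s\le1/2$ or $r\ge1$, and we do not determine $\rho_n^{\rm IP}$ when (T) fails.

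## 4. Proofs of the main results

The positive constants $c,C$ may depend on $g,f_0,h,L,\xi$, and their values change between occurrences. For $f\in\mathcal F$ we write

$$\nu=f-f_0,\qquad u=g*\nu,\qquad q=g*f .$$

Thus $\|\nu\|_h\le2L$. We also use the inequality $\|v\|_\infty\le C\|v\|_h$.

### 4.1. Preliminaries

The weights $h$ and $H$ are submultiplicative: $h(t+t')\le h(t)h(t')$, and likewise for $H$. The explicit forms of $h$ and $\omega_0$ give, for some $\theta>0$,

$$h(\Lambda t)\ge c\sqrt\Lambda\,h(t)\quad(\Lambda,t\ge1),\qquad\omega_0(\varepsilon\delta)\le C\varepsilon^\theta\omega_0(\delta)\quad(0<\varepsilon,\delta\le1).\tag{3}$$

For $0<\eta\le1$, define

$$Z_\eta=\{t:|\Phi_g(t)|\le\eta b(t)\},\qquad\lambda(\eta)=\sup_t\big|Z_\eta\cap[t,t+1]\big| .$$

Splitting the frequencies at $\tau\ge0$, as in Lemma 3.2 of Loubes and Marteau (2013), gives

$$\|v\|_{Z_\eta^c}\le\frac{\|g*v\|}{\eta\,b(\tau)}+\frac{\|v\|_h}{h(\tau)}.\tag{4}$$

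The next lemma controls the frequencies in $Z_\eta$. Inequalities (5) and (6) are elementary forms of the uncertainty principles of Logvinenko and Sereda (1974) and Donoho and Logan (1992).

**Lemma 4.1.** *Under B1, $\lambda(\eta)\le C\eta^\gamma$ with $\gamma=1/(M+1)$. For $v\in L^2$ and $R\ge1$,*

$$\|v\|_{Z_\eta}\le\sqrt{3R\lambda(\eta)}\,\|v\|+\|v^{>R}\|.\tag{5}$$

*In particular, if $12R\lambda(\eta)\le1$, then*

$$\|v\|\le2\|v\|_{Z_\eta^c}+2\|v^{>R}\|.\tag{6}$$

*Proof.* We use the classical sublevel estimate (Carbery, Christ, and Wright 1999, Section 2). It states that if a real $C^j$ function $G$, with $j\ge1$, satisfies $|G^{(j)}|\ge\mu>0$ on an interval, then the part of that interval where $|G|\le y$ has measure at most $C_j(y/\mu)^{1/j}$.

By B1, there is $\ell\in(0,1]$ with the following property. For each $t_0$ there are $j\le M$ and $G\in\{\operatorname{Re}\Phi_g,\operatorname{Im}\Phi_g\}$ such that $|G^{(j)}|\ge cb(t_0)$ on $[t_0,t_0+\ell]$. Points of $Z_\eta$ in this interval satisfy $|G|\le C\eta b(t_0)$. If $j=0$, there are no such points for small $\eta$. If $j\ge1$, they have measure at most $C\eta^{1/j}$. This proves the bound on $\lambda$.

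Now let $v$ vanish outside $[-R,R]$, so that $\|\Phi_v'\|\le R\|\Phi_v\|$. On a unit interval $I$,

$$\sup_I|\Phi_v|^2\le\int_I\big(|\Phi_v|^2+2|\Phi_v||\Phi_v'|\big).$$

Summing over a partition into unit intervals gives $\|v\|_{Z_\eta}^2\le(1+2R)\lambda(\eta)\|v\|^2$. For general $v$, apply this to $v-v^{>R}$ to get (5). Inequality (6) follows from $\|v\|\le\|v\|_{Z_\eta}+\|v\|_{Z_\eta^c}$. ∎

Since $|\Phi_\nu|\le2$, splitting $[-\tau,\tau]$ according to $Z_\eta$ gives, for $\tau\ge1$,

$$\omega(\delta)\le C(\tau\eta^\gamma)^{1/2}+\frac{\delta}{\eta\,b(\tau)}+\frac{2L}{h(\tau)}.\tag{7}$$

Take $\eta=\sqrt\delta$ and let $\tau$ be a small positive power of $1/\delta$. For some $\theta'>0$, we obtain

$$\omega(\delta)\le C\delta^{\theta'}\qquad(0<\delta\le1).\tag{8}$$

Finally, fix an even function $0\le\chi\le1$ that equals 1 on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies $|\Phi_\chi(t)|\le C\exp(-|t|^{r'})$. Such a function exists for every $r'\in(0,1)$ (Ingham 1934). In the supersmooth case we take $r'>r$. Put $\chi_R=\chi(\cdot/R)$.

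By B1,

$$|\Phi_g(t+y)-\Phi_g(t)|\le C|y|(1+|y|)^\beta b(t).\tag{9}$$

For $R\ge1$ we have $\int|\Phi_{\chi_R}|H\le C$ and $\int|\Phi_{\chi_R}(y)|\,|y|(1+|y|)^\beta dy\le C/R$. Young's inequality in the frequency variable therefore yields, uniformly in $R\ge1$,

$$\|\chi_Rv\|_h\le C\|v\|_h,\qquad\|\chi_Rv\|_H\le C\|v\|_H,\qquad\|g*(\chi_Rv)-\chi_R(g*v)\|\le\frac CR\|v\|_b.\tag{10}$$

### 4.2. Proof of Lemma 3.2

Let $f\in\mathcal F$ satisfy $\|u\|\le\delta$, and write $T=T(\delta)$. Fix a bounded density $\kappa$ supported in $[-1,1]$ with $|\Phi_\kappa|\le Cb$. Any smooth density supported there will do. Set

$$\tilde\nu=\kappa*\nu,\qquad\bar f=\mathbf 1_{[-1,1]}*f,\qquad N_R=\|f_0^{>R/4}\|.$$

We first use $f\ge0$ to control $\bar f$ far from the origin.

Choose $t_1\in(0,1]$ such that $|\Phi_g|\ge1/2$ on $[-t_1,t_1]$. Let $F$ be the Fejér density with $\Phi_F(t)=(1-|t|/t_1)_+$. Then

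$$F\ge c\text{ on }[-2,2],\qquad\int_{|x|>R/2}F\le C/R,\qquad\|F*\tilde\nu\|\le2\delta .$$

For $R\ge4$ and $|x|>R$, non-negativity gives

$$\bar f(x)\le\int_{x-2}^{x+2}\kappa*f\le C\,\big(F*(\kappa*f)^{>R/2}\big)(x).$$

We have $(\kappa*f)^{>R/2}=\tilde\nu-\tilde\nu\mathbf 1_{[-R/2,R/2]}+(\kappa*f_0)^{>R/2}$. On $\{|x|>R\}$, the convolution with the middle term involves only $F^{>R/2}$. Hence

$$\|\bar f^{>R}\|\le C\big(\delta+R^{-1}\|\tilde\nu\|+N_R\big).$$

The same bound holds for $\|\tilde\nu^{>R}\|$, because $|\tilde\nu|\le\|\kappa\|_\infty\bar f+\kappa*f_0$.

Let $\eta_R\in(0,1]$ satisfy $12R\lambda(\eta_R)\le1$. Then $\|\tilde\nu\|_{Z_{\eta_R}^c}\le C\delta/\eta_R$. Apply (6) to $\tilde\nu$. If $R\ge R_1$, where $R_1$ is a large constant, the term $CR^{-1}\|\tilde\nu\|$ can be absorbed. We obtain

$$\|\tilde\nu\|+\|\bar f^{>R}\|\le C\big(\delta/\eta_R+N_R\big)\qquad(R\ge R_1).\tag{11}$$

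*Case 1: $f_0$ has compact support.* Fix a large $R\ge R_1$ with $N_R=0$. The right-hand side of (11) is then at most $C\delta$. Put

$$f_1=f^{>R+1},\qquad\tau=4(1+T),\qquad B=\tfrac\tau2\mathbf 1_{[-1/\tau,1/\tau]} .$$

We claim that

$$\|B*f_1\|\le C\tau^\beta\delta.\tag{12}$$

Since $f_1\ge0$, we can bound $\|B*f_1\|^2=\langle B*B*f_1,f_1\rangle$ by bounding $B*B$ pointwise. From $B*B\le\tau\,\mathbf 1_{[-1,1]}*\mathbf 1_{[-1,1]}$ we get

$$\|B*f_1\|^2\le\tau\|\bar f^{>R}\|^2\le C\tau\delta^2 .$$

This proves (12) when $\beta\ge1/2$.

Suppose now that $\beta<1/2$. Since $f_0$ has compact support, B2(b) holds. Write $g=g_1+g_2$ with $g_1=\chi_{A'}g$, where $A'>A$ is so large that $\int g_1>0$. By B2(b) and the Cauchy–Schwarz inequality, $g_2^{(k)}\in L^1$. Hence $|\Phi_{g_2}(t)|\le C/(1+|t|)$.

Choose $\kappa$ proportional to $e^{-x}\mathbf 1_{[0,1]}(x)$, so that $|\Phi_\kappa(t)|\asymp1/(1+|t|)$. Then (11) gives $\|g_2*\nu\|\le C\delta$, and therefore $\|g_1*\nu\|\le C\delta$. We may assume $R\ge6A'$. Then $g_1*f_0$ vanishes wherever $g_1*f_1>0$. Thus $0\le g_1*f_1\le|g_1*\nu|$, and $\|g_1*f_1\|\le C\delta$.

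Define $\Gamma$ by $\Phi_\Gamma(t)=|\Phi_{g_1}(t)|^2(1-2|t|/\tau)_+$. It is a convolution of non-negative functions, so $\Gamma\ge0$. Fix $\eta$ with $\lambda(\eta)\le1/2$. Then $|\Phi_{g_1}|\ge\eta b/2$ at all sufficiently large frequencies outside $Z_\eta$, and $\Phi_{g_1}(0)>0$. For $|x|\le2/\tau$, Fourier inversion gives

$$\Gamma(x)\ge c\int_{-\tau/4}^{\tau/4}|\Phi_{g_1}|^2\ge c\tau^{1-2\beta}.$$

Consequently $B*B\le C\tau^{2\beta}\Gamma$. Since $\langle\Gamma*f_1,f_1\rangle\le\|g_1*f_1\|^2$, we again obtain (12).

To finish Case 1, note that $B*\nu=B*f_1$ on $\{|x|>R+2\}$, and that $|1-\Phi_B(t)|\le\min(2,|t|/\tau)$. Hence

$$\|\nu^{>R+2}\|\le\|B*f_1\|+\|\nu-B*\nu\|\le\frac{C\delta}{b(T)}+\frac14\|\nu\|+\frac{4L}{h(T)} .$$

Insert this in (6), with radius $R+2$ and a fixed small $\eta$, and apply (4) at frequency $T$. The result is $\|\nu\|\le C\omega_0(\delta)+\|\nu\|/2$, as required.

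*Case 2: (C1) and (C2) hold.* If $m=0$, then $Z_\eta$ is empty for small $\eta$, and (4) suffices. Let $m\ge1$. By (C1), $Z_{\eta_0}$ is bounded for some $\eta_0>0$. Choose $\kappa$ smooth and so concentrated that $|\Phi_\kappa|\ge1/2$ on $Z_{\eta_0}$. By (4),

$$\|\nu\|\le2\|\tilde\nu\|+C\omega_0(\delta).$$

Taylor expansion at the finitely many zeros gives $\lambda(\eta)\le C\eta^{1/m}$. We may therefore take $\eta_R=cR^{-m}$ in (11). With $R=\max\{R_1,4((1+T)/c_*)^{\beta/m}\}$, condition (C2) yields

$$\|\tilde\nu\|\le C(R^m\delta+N_R)\le C\big(\delta/b(T)+1/h(T)\big)\le C\omega_0(\delta).\qquad∎$$

### 4.3. Proof of Proposition 3.3

#### 4.3.1. Upper bounds

Put $\zeta=\min(\xi,1-\xi)/4$. Part (a) of the next lemma gives $\rho_n^{\rm DP}\le C_0\delta_n$. Part (b) is needed for Theorem 3.4.

**Lemma 4.2.** *Assume $|\Phi_g|\le Cb$.*

*(a) If $a$ in (2) is large enough, there is $C_0\ge1$ such that, for large $n$ and all $f\in\mathcal F$,*

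$$\|u\|\le\delta_n\ \Rightarrow\ P_f(\Delta_n^0=1)\le\zeta,\qquad\|u\|\ge C_0\delta_n\ \Rightarrow\ P_f(\Delta_n^0=0)\le\zeta .$$

*(b) For each $\varepsilon\in(0,1)$ there are $R_0\ge1$ and tests $\Delta_n^1$ such that, for large $n$, we have $P_{f_0}(\Delta_n^1=1)\le\zeta$, and $P_f(\Delta_n^1=0)\le\zeta$ for all $f\in\mathcal F$ with $\|u\|\le C_0\delta_n$ and $\|u^{>R_0}\|\ge\varepsilon\delta_n$.*

*Proof.* Let $\varphi=1$, or $\varphi=1-\chi_R$ with $R\ge1$. Let $\tau=\Lambda T_n$ with $\Lambda\ge1$. Then $EW_1=K_\tau*(\varphi u)$, and $U=U_n(\varphi,\tau)$ has mean $D^2$, where $D=\|EW_1\|$. By (10) and (3),

$$0\le\|\varphi u\|-D\le\|\varphi u\|_H/H(\tau)\le C\Lambda^{-1/2}\delta_n.\tag{13}$$

The covariance operator $\Sigma$ of $W_1$ in $L^2$ has norm at most $\|q\|_\infty\le C$. Its trace is at most $(\tau/\pi)\int\varphi^2q$. Hoeffding's decomposition gives

$$\operatorname{Var}U=\frac4n\langle\Sigma EW_1,EW_1\rangle+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}\le C\Big(\frac{D^2}n+\frac\tau{n^2}\int\varphi^2q\Big).$$

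For any $a>0$, consider the test that rejects when $U>2a^2\delta_n^2$. We bound its rejection probability when $D\le a\delta_n$, and its acceptance probability when $D\ge2a\delta_n$. By Chebyshev's inequality and $n^2\delta_n^4=T_n$, both are at most

$$C\Big(a^{-2}T_n^{-1/2}+\Lambda a^{-4}\int\varphi^2q\Big).\tag{14}$$

For (a), take $\varphi=1$, $\Lambda=1$ and $a\ge1$ large, and use (13).

For (b), use the threshold constant $a=\varepsilon/4$. Choose $\Lambda$ so that the last term in (13) is at most $\varepsilon\delta_n/2$. Take $\varphi=1-\chi_R$ and $R_0=2R$. If $\|u\|\le C_0\delta_n$, then

$$\int\varphi^2q\le1-\int_{-R}^Rq\le\int_{|x|>R}q_0+\sqrt{2R}\,C_0\delta_n .$$

For a sufficiently large fixed $R$, (14) is therefore at most $\zeta$ for large $n$. Under the null $D=0$, and under the stated alternatives $D\ge2a\delta_n$. ∎

#### 4.3.2. Lower bounds

We use the random sign method of Ingster (1993). Choose $x_0$ and $\ell>0$ such that $f_0\ge c$ on $[x_0-3\ell,x_0+3\ell]$. Let $I=[x_0-2\ell,x_0+2\ell]$ and $\phi(x)=\chi((x-x_0)/\ell)$. Let $k\ge\beta$ be an integer, namely the one in B2(b) if that assumption holds. For $J=\lfloor\ell T_n/(2\pi)\rfloor$ and $z=(z_j)_{J<j\le2J}\in\mathbb R^J$, define

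$$V_z(x)=\phi(x)\sum_{j=J+1}^{2J}z_j\cos(\pi jx/\ell),\qquad v_z=J^{-k}V_z^{(k)} .$$

Then $v_z$ is supported in $I$ and has integral zero.

The sums $\sum_{j\in\mathbb Z}|\Phi_\phi(t-\pi j/\ell)|$ are bounded in $t$. The Cauchy–Schwarz inequality therefore gives

$$\|V_z\|_p^2\le C|z|^2\max_{|j|\le2J}\int|\Phi_\phi(t)|\,p(t+\pi j/\ell)^2\,dt .$$

Apply this with the submultiplicative weights $1$, $(1+|t|)^kh(t)$ and $(1+|t|)^{k-\beta}$. We obtain

$$\|V_z\|\le C|z|,\qquad\|v_z\|_h\le Ch(T_n)|z|,\qquad\|v_z\|_b\le Cb(T_n)|z|.\tag{15}$$

On $[x_0-\ell,x_0+\ell]$ we have $\phi=1$, and orthogonality gives $\|v_z\|\ge c|z|$. Next apply (6) with $I\subset[-R,R]$, and (4) with $\tau=\Lambda T_n$. By (3) and (15),

$$\|v_z\|\le C\|g*v_z\|/b(\Lambda T_n)+C\Lambda^{-1/2}\|v_z\|.$$

Fixing a large $\Lambda$, we conclude that

$$\|v_z\|\ge c|z|,\qquad\|g*v_z\|\ge cb(T_n)|z|.\tag{16}$$

We next show that

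$$\int\frac{(g*v_z)^2}{q_0}\le Cb(T_n)^2|z|^2.\tag{17}$$

Under B2(a), $q_0(x)\ge c(1+|x|)^{-2M-2}$. By Plancherel's formula, Leibniz's rule and B1, the integral is at most

$$C\sum_{j\le M+1}\|(\Phi_g\Phi_{v_z})^{(j)}\|^2\le C\sum_{j\le M+1}\|x^jv_z\|_b^2\le C\|v_z\|_b^2 .$$

The last step holds because $x^j$ agrees on $I$ with a fixed $C_c^\infty$ function, and multiplication by such a function is bounded for $\|\cdot\|_b$. Now use (15).

Under B2(b), choose $A'$ such that $|x-y|>A$ whenever $|x|>A'$ and $y\in I$. The function $g*v_z$ vanishes outside the closed set $I+\operatorname{supp}g$. On that set $q_0$ is continuous and positive, by the choice of $I$. Hence the integral over $[-A',A']$ is at most $C\|g*v_z\|^2\le C\|v_z\|_b^2$.

For $|x|>A'$ we have $g*v_z=J^{-k}g^{(k)}*V_z$. Let $G=\mathbf 1_{\{|x|>A\}}(g^{(k)})^2/g$, which is integrable. On $\{|x|>A'\}$, the Cauchy–Schwarz inequality gives

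$$(g^{(k)}*V_z)^2\le(g*\mathbf 1_I)(G*V_z^2)\le Cq_0\,(G*V_z^2).$$

This region contributes at most $CJ^{-2k}|z|^2$. Since $k\ge\beta$, (17) follows.

Now take $z=c_1\psi_nJ^{-1/2}\sigma$, where $\sigma$ is uniform on $\{-1,1\}^J$. By (15), $\|v_z\|_\infty+\|v_z\|_h\le Cc_1$. Thus $f_0+v_z\in\mathcal F$ when $c_1$ is small.

Let $Q$ be the symmetric matrix of the quadratic form in (17), and let $z'$ be an independent copy of $z$. The likelihood ratio $\mathcal L$ of the mixture satisfies

$$E_{f_0}\mathcal L^2=E(1+z^\top Qz')^n\le Ee^{nz^\top Qz'}\le\exp\Big(\frac{n^2c_1^4\psi_n^4\|Q\|_{\rm op}^2}{2J}\Big)\le e^{Cc_1^4}.$$

Here we used $\cosh y\le e^{y^2/2}$ conditionally on $z'$, followed by $b(T_n)\psi_n=\delta_n$ and $n^2\delta_n^4=T_n$.

Against this mixture, the two error probabilities of any test sum to at least $1-\frac12(e^{Cc_1^4}-1)^{1/2}$. This exceeds $\xi$ for small $c_1$. By (16), each alternative in the mixture has $d_{\rm IP}\ge cc_1\psi_n$ and $d_{\rm DP}\ge cc_1\delta_n$. Both lower bounds follow. ∎

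### 4.4. Proof of Theorem 3.4

Statement (a) implies (b), because $\Delta_n^0$ is minimax for the direct problem. The proof of Theorem 3.1 shows that (c) implies (a). It remains to prove that (b) implies (c), and to derive (C1) and (C2) from (c). Their sufficiency is Theorem 3.1(ii).

#### 4.4.1. Cancelling the central part of an alternative

**Lemma 4.3.** *Assume B1 and $f_0>0$ on $\mathbb R$. There is a constant $C_2$ with the following property. For all $\varepsilon\in(0,1)$ and $R_0\ge1$, there are $C',\delta'>0$ such that, for $\delta\le\delta'$ and $f\in\mathcal F$,*

$$\|u\|\le C_0\delta\ \text{ and }\ \|u^{>R_0}\|\le\varepsilon\delta\quad\Longrightarrow\quad\|\nu\|\le C_2\,\omega(\varepsilon\delta)+C'\omega_0(\delta).$$

It is essential that $C_2$ depends on neither $\varepsilon$ nor $R_0$.

*Proof.* The quantities $\eta,R,R',C'$ below may depend on $\varepsilon$, $R_0$ and $C_0$, but not on $f$ or $\delta\le1$.

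By (5), we can fix $\eta$ so that $\|u\|_{Z_\eta}\le2\varepsilon\delta$. Define $w$ by $\Phi_w=\Phi_\nu\mathbf 1_{Z_\eta^c}$. It is real because $Z_\eta$ is symmetric. Using (4) for the last inequality, we have

$$\|u-g*w\|\le2\varepsilon\delta,\qquad\|w\|_h\le2L,\qquad\|w\|_b\le C_0\delta/\eta,\qquad\|w\|\le C'\omega_0(\delta).$$

Write

$$u-g*(\chi_Rw)=(1-\chi_R)u+\chi_R(u-g*w)+\big[\chi_R(g*w)-g*(\chi_Rw)\big].$$

By (10), we can fix $R\ge R_0$ so large that the bracket has norm at most $\varepsilon\delta$. Then $\|u-g*(\chi_Rw)\|\le4\varepsilon\delta$.

We now correct the integral. The number $e=\int\chi_Rw$ satisfies $|e|\le\|\chi_R\|_{1/b}\|w\|_b\le C'\delta$. Put $w_1=e\chi_{R'}/\int\chi_{R'}$. For a sufficiently large fixed $R'\ge R$,

$$\|w_1\|\le\|w_1\|_h\le C|e|/\sqrt{R'}\le\varepsilon\delta .$$

The function $v=\chi_Rw-w_1$ is supported in $[-2R',2R']$ and has integral zero. Since $\delta\le\omega_0(\delta)$, it satisfies

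$$\|g*(\nu-v)\|\le5\varepsilon\delta,\qquad\|v\|\le C'\omega_0(\delta),\qquad\|v\|_h\le C_3 .$$

By (10), $C_3$ depends on neither $\varepsilon$ nor $R_0$.

For every $\tau>0$,

$$\|v\|_\infty\le C\sqrt\tau\,\|v\|+CC_3\Big(\int_\tau^\infty h^{-2}\Big)^{1/2}.$$

Hence $\|v\|_\infty\to0$ as $\delta\to0$, uniformly in $f$. Since $f_0$ is bounded away from zero on $[-2R',2R']$, we have $|v|\le f_0$ for all $\delta$ below some $\delta'$.

Let $\mu=\min\{1/5,\,(L-\|f_0\|_h)/(2L+C_3)\}$. Then

$$f_0+\mu(\nu-v)=(1-2\mu)f_0+\mu f+\mu(f_0-v)$$

is a density in $\mathcal F$, and its direct distance from $f_0$ is at most $\varepsilon\delta$. Therefore $\|\nu-v\|\le\omega(\varepsilon\delta)/\mu$. The lemma follows with $C_2=1/\mu$. ∎

#### 4.4.2. Statement (b) implies (c)

Assume (b), and let $C_1$ be the constant in the definition of minimaxity. By Lemma 4.2(a), $\Delta_n^0$ accepts with probability at least $1-\zeta>\xi$ whenever $\|u\|\le\delta_n$. Hence $\omega(\delta_n)\le C_1\rho_n^{\rm IP}$ for large $n$.

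Fix $\varepsilon\in(0,1)$ and consider the test $\max(\Delta_n^0,\Delta_n^1)$. For large $n$, its first kind error is at most $2\zeta$. Its second kind error is at most $\zeta$, except possibly when $\|u\|\le C_0\delta_n$ and $\|u^{>R_0}\|\le\varepsilon\delta_n$. Lemma 4.3 bounds $\|\nu\|$ for these exceptions. Since $3\zeta\le\xi$,

$$\rho_n^{\rm IP}\le C_2\,\omega(\varepsilon\delta_n)+C'\omega_0(\delta_n).$$

The sequence $\delta_n$ decreases to zero and satisfies $\delta_{n+1}\ge\delta_n/2$. Combining the last two bounds with (1), we find that for all $\delta$ below a threshold depending on $\varepsilon$,

$$\omega(\delta)\le C_4\,\omega(\varepsilon\delta)+C_\varepsilon\,\omega_0(\delta),$$

where $C_4=2C_1C_2$ does not depend on $\varepsilon$. Iterating $j$ times and using (8) and (3) gives

$$\omega(\delta)\le C\,(C_4\varepsilon^{\theta'})^j+CC_\varepsilon\,\omega_0(\delta)\sum_{i<j}(C_4\varepsilon^\theta)^i .$$

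Choose $\varepsilon$ with $C_4\varepsilon^{\min(\theta,\theta')}\le1/2$, and let $j\to\infty$. This proves (c).

#### 4.4.3. Necessity of (C1) and (C2)

For $R\ge1$, $t_0\ge1/R$ and $x_0\in\mathbb R$, let

$$v(x)=\chi_R(x-x_0)\sin(t_0(x-x_0)).$$

This function is odd about $x_0$, so its integral is zero. Moreover $2|\Phi_v(t)|\le|\Phi_{\chi_R}(t-t_0)|+|\Phi_{\chi_R}(t+t_0)|$. We therefore have

$$\|v\|^2\ge\frac R2,\qquad\|v\|_h\le C\sqrt R\,h(t_0),\qquad\|g*v\|^2\le CR\int|\Phi_\chi(t)|^2|\Phi_g(t_0+t/R)|^2dt.\tag{18}$$

Assume (c), and suppose that (C1) fails. Then $\Phi_g(t_j)/b(t_j)\to0$ along some sequence $t_j\to\infty$. Fix $R$, take $x_0=0$ and $t_0=t_j$, and set

$$\nu=\frac{c_1v}{\sqrt R\,h(t_j)},\qquad d_j=\frac1{H(t_j)},$$

where $c_1$ is small and independent of $R$. For large $j$ we have $|\nu|\le f_0$ and $f_0+\nu\in\mathcal F$. By (9) and (18), we also have $\|g*\nu\|\le d_j/R$ for large $j$. Hence

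$$c\,\omega_0(d_j)\le\|\nu\|\le\omega(d_j/R)\le CR^{-\theta}\omega_0(d_j).$$

This is impossible for large $R$, so (C1) holds.

Finally, assume that $f_0$ has monotone tails. We may assume $m\ge1$. Let $t_0>0$ be a zero of order $m$, so that $|\Phi_g(t_0+y)|\le C|y|^m$ for all $y$. For large $x$, take $R=x/5$ and $x_0=3R$, and put

$$\nu=f_0(x)\,v,\qquad S=\sqrt x\,f_0(x).$$

The function $\nu$ is supported in $[x/5,x]$. Monotonicity gives $|\nu|\le f_0$ and $S\to0$. By (18), $f_0+\nu\in\mathcal F$ for large $x$, with $\|\nu\|\ge cS$ and $\|g*\nu\|\le d:=CSx^{-m}$. Statement (c) yields

$$cS\le\omega_0(d)=d\,(1+T(d))^\beta .$$

It follows that $T(d)\ge c_*x^{m/\beta}$ for some $c_*>0$ and all large $x$. Since $\omega_0(d)=1/h(T(d))$, the same inequality now gives

$$f_0(x)\le\frac{C}{\sqrt{|x|}\;h(c_*|x|^{m/\beta})}.$$

The argument at $-\infty$ is identical. Square this bound, integrate over the sets $\{2^jR<|x|\le2^{j+1}R\}$, $j\ge0$, and sum using (3). This gives (C2). ∎

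### 4.5. Proof of Proposition 3.6

A randomised test can add independent errors of density $g_1$ to its data. The assumed lower bound for $g_2$ therefore also holds for $g$.

Define $b$, $Z_\eta$ and $\delta_n$ from $g_1$. Since $|\Phi_g|\le Cb$, Lemma 4.2(a) gives $\rho_n^{\rm DP}\le C_0\delta_n\le Cn^{-c}$. Inequality (7) remains valid when its middle term is multiplied by $C\exp(C\tau^\varrho)$. Take $\eta=\sqrt\delta$ and $\tau=c(\log(1/\delta))^{1/\varrho}$ with $c$ small. Then $\omega(\delta)\le C(\log(1/\delta))^{-s/\varrho}$ for small $\delta$. Hence $\omega(C_1\rho_n^{\rm DP})=O(\rho_n^{\rm IP})$ for every $C_1$, and (T) follows as in the proof of Theorem 3.1. ∎
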